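\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{indentfirst}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\fr}[1]{\langle #1\rangle}

\title{Equidistribution for random symmetric matrices -- a quasi-polynomial threshold}
\author{Claude}
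\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $M_n$ be a random symmetric $\pm1$ matrix and $q$ an odd prime. Suppose that the random signed sum of the coordinates of $\ba\in\Z_q^n$ has no atom larger than $(1+1/n)/q$, even after any $10^{-4}n$ coordinates are deleted. Must $M_n\ba$ take every value with probability $(1+o(1))q^{-n}$, as in the key lemma of Ferber's singularity proof? For large $n$, we construct counterexamples for all primes $e^{50\log^2n}\le q\le e^{\sqrt n}$, and we show that there are none for $q\le\exp(c\log^2n/\log\log n)$. We also prove the conclusion for every odd prime $q$ when $\ba$ has $C\log^2n$ disjoint blocks whose signed sums have no atom larger than $2/q$. The two positive results use the recent proof of Bost's tensor product conjecture by Chen and Yuan.
\end{abstract}

\section{Introduction}

Let $M_n$ be an $n\times n$ symmetric matrix whose entries on and above the diagonal are independent uniform signs, and let $q$ be an odd prime. We ask which vectors $\ba\in\Z_q^n$ satisfy
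\begin{equation}\label{eq:goal}
\Pr[M_n\ba=\bv]=\frac{1+o(1)}{q^n}\qquad\text{uniformly in }\bv\in\Z_q^n.
\end{equation}

For a fixed modulus, estimates of this kind underlie the moment method of Wood \cite{Wood}. Ferber \cite[Lemma 2.2]{Ferber} proved \eqref{eq:goal} for $q=O(n^{1/2}/\log^Cn)$ and every $\ba$ whose level sets all have size less than $n-n/\log^2n$. Summing over $\ba$, he obtained a short proof that $M_n$ is singular with probability at most $n^{-1/2+o(1)}$.

Much more is now known about singularity. Campos, Jenssen, Michelen, and Sahasrabudhe \cite{CJMS} proved an exponential bound (see \cite{LYY} for another proof), and a preprint of OpenAI \cite{OAI} gives the sharp rate $(1/2+o(1))^n$. Ferber, Jain, Sah, and Sawhney \cite{FJSS} found the rank distribution modulo primes up to $\exp(cn^{1/4})$. These works do not determine which individual vectors satisfy \eqref{eq:goal} when $q$ is large. Our purpose is to find out how far Ferber's lemma extends in this direction.

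A hypothesis on level sets is not enough once $q\ge4\sqrt{n/\log n}$ (see Observation \ref{obs}), so we need an arithmetic one. For $I\subseteq[n]$, let
$$\rho(\ba_I)=\max_{v\in\Z_q}\Pr\Big[\sum_{i\in I}\xi_ia_i=v\Big],$$
where the $\xi_i$ are independent uniform signs. If the rows of $M_n$ were independent, then the largest probability in \eqref{eq:goal} would be $\rho(\ba)^n$, and \eqref{eq:goal} would force $\rho(\ba)\le(1+1/n)/q$. As in \cite{Ferber}, we want a condition that does not rest on a few coordinates. So we call $\ba$ \emph{$\varepsilon$-smooth} if
$$\rho(\ba_I)\le\frac{1+1/n}{q}\qquad\text{for all }I\subseteq[n]\text{ with }|I|\ge(1-\varepsilon)n.$$

With independent rows, a smooth vector would give no value probability more than $e\cdot q^{-n}$. Our main construction shows that symmetry destroys this at a quasi-polynomial modulus.

\begin{theorem}\label{thm:example}
Let $n$ be sufficiently large and let $q$ be a prime with $e^{50\log^2n}\le q\le e^{\sqrt n}$. Then there are a $10^{-4}$-smooth vector $\ba\in\Z_q^n$ and a vector $\bv\in\Z_q^n$ such that
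$$\Pr[M_n\ba=\bv]\ge\exp\left(\frac{\log^2q}{10\log^2n}\right)\cdot\frac1{q^n}.$$
\end{theorem}

Up to a factor of $O(\log\log n)$ in $\log q$, this is the first modulus at which such an example exists.

\begin{theorem}\label{thm:below}
There is an absolute constant $c>0$ such that the following holds for every fixed $0<\varepsilon<1$. If $q\le\exp(c\log^2n/\log\log n)$ is an odd prime, then every $\varepsilon$-smooth $\ba\in\Z_q^n$ satisfies \eqref{eq:goal}, with an error term that depends only on $n$ and $\varepsilon$.
\end{theorem}

Beyond this threshold, it is enough to have a polylogarithmic factor more randomness than a single row needs.

\begin{theorem}\label{thm:blocks}
There are absolute constants $C,c>0$ such that the following holds for all $n\ge2$ and all odd primes $q$. Let $\ba\in\Z_q^n$, and suppose that there are $k\ge C\log^2n$ disjoint sets $I\subseteq[n]$ with $\rho(\ba_I)\le2/q$. Then $|q^n\Pr[M_n\ba=\bv]-1|\le e^{-ck}$ for all $\bv\in\Z_q^n$.
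\end{theorem}

Any $q^2$ nonzero coordinates form such a set $I$, so Theorem \ref{thm:blocks} contains Ferber's lemma. So do coordinates equal to $1,2,4,\dots,2^{\lfloor\log_2q\rfloor}$, so the theorem has content for primes as large as $\exp(\Omega(n/\log^2n))$. Observation \ref{obs} shows that $C\log^2n$ cannot be replaced by $o(\log n)$. For comparison, exposing the rows one at a time leaves too little randomness in the last $\log_2q$ of them. This causes the barrier near $\exp(\sqrt n)$ described by Campos, Mattos, Morris, and Morrison \cite[Section 2.2]{CMMM}, which was passed in \cite{CJMS} by averaging over vectors. Theorem \ref{thm:blocks} passes it for each vector that meets the hypothesis. A similar hypothesis on disjoint blocks appears in \cite[Proposition 2.5]{FJSS}. We do not obtain a new bound on the singularity probability.

For Theorem \ref{thm:example} we take $\ba=U\bb$, where $U$ is an $n\times d$ integer matrix with $U^TU\approx m\,\mathrm{Id}$. A single row is equidistributed until $q\approx(\frac\pi2m)^{d/2}$. However, $U^TM_n\ba$ is a function of the \emph{symmetric} matrix $U^TM_nU$, and this becomes an obstruction already at $q\approx(\sqrt{\pi/2}\,m)^{(d+1)/2}$. The second number is the smaller one once $d$ is a large multiple of $\log n$. The same symmetry gives the factor $|\wedge^2G|$ in Wood's moments for non-cyclic groups $G$; here it is felt inside a group of prime order.

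The proofs of Theorems \ref{thm:below} and \ref{thm:blocks} start from the Fourier expansion in \cite{Ferber}, and view its frequencies as points in a tensor product of two lattices. We count these using the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS}, which \cite{OAI} uses for a different purpose, and the recent preprint of Chen and Yuan \cite{CY} proving Bost's conjecture (see \cite{BC} for its history). Theorem \ref{thm:example} depends on neither result.

\section{Auxiliary lemmas}

Logarithms are natural, $n$ is large, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. For $z\in\Z_q$, let $\fr z\in(-\frac12,\frac12)$ be the representative of $z/q$ modulo $1$. We apply this entrywise to vectors and matrices. Put $\kappa=\pi^2/2$. We will use the inequalities
$$\cos\pi x\le e^{-\kappa x^2}\ \ (|x|\le\tfrac12),\qquad |\cos\pi x|\le e^{-\frac12\sin^2\pi x},\qquad \tfrac12\sin^2\pi x\le\kappa x^2 .$$
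Given $\ba$, for $t\in\Z_q$ and $\bl\in\Z_q^n$ we define
$$\bx_t=\fr{t\ba},\qquad R=R(\bl)=\fr{\bl\ba^T+\ba\bl^T},\qquad E(\bl)=\sum_{i<j}R_{ij}^2+\frac14\sum_iR_{ii}^2 .$$
Note that $E(\bl)\ge\|R\|^2/4$. For $I\subseteq[n]$, let $\Lambda_I=\Z^I+\Z\fr{\ba_I}$, which is a lattice in $\R^I$.

Let $\chi(z)=e^{\pi i(q+1)z/q}$. This is a nontrivial character of $\Z_q$, and $|\E\chi(\xi z)|=\cos\pi\fr z$ for a uniform sign $\xi$. Fourier inversion as in \cite{Ferber}, together with $|R_{ii}|\le2|\fr{\ell_ia_i}|$, gives
\begin{align}
\Big|q\Pr\Big[\sum_{i\in I}\xi_ia_i=v\Big]-1\Big|&\le\sum_{t\ne0}\prod_{i\in I}\cos\pi x_t(i),\label{eq:row}\\
\big|q^n\Pr[M_n\ba=\bv]-1\big|&\le\sum_{\bl\ne\boldsymbol 0}e^{-\kappa E(\bl)}.\label{eq:matrix}
\end{align}

\begin{observation}\label{obs}
If $\ba_I$ has $q^2$ nonzero coordinates, then $\rho(\ba_I)\le2/q$. On the other hand, if $q\ge4\sqrt{n/\log n}$ and $\ba\in\{\pm1\}^n$, then $\max_{\bv}\Pr[M_n\ba=\bv]\ge n^{1/3}q^{-n}$.
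\end{observation}

\begin{proof}
In the first case, H\"older's inequality bounds the right side of \eqref{eq:row} by $\sum_{z\in\Z\setminus\{0\}}e^{-\kappa z^2}<1$. In the second, let $f(\bv)=\sum_i\chi(v_i)$. The average of $|f|^2$ over $\Z_q^n$ is $n$, whereas $|\E f(M_n\ba)|=n\cos^n(\pi/q)\ge n^{2/3}$.
\end{proof}

For a nonzero lattice $L$, let $\delta(L)$ be the minimum of $\det(L')^{1/\operatorname{rank}L'}$ over its nonzero sublattices $L'$. The lattice $L_1\otimes L_2$ is generated by the matrices $\bx\boldsymbol y^T$ with $\bx\in L_1$ and $\boldsymbol y\in L_2$. We quote two theorems. The first is Bost's conjecture over $\mathbb Q$, stated in terms of the maximal slope $-\log\delta$.

\begin{theorem}[Chen and Yuan \cite{CY}]\label{thm:CY}
All nonzero lattices $L_1,L_2$ satisfy $\delta(L_1\otimes L_2)=\delta(L_1)\delta(L_2)$.
\end{theorem}

\begin{theorem}[Regev and Stephens-Davidowitz {\cite[Theorem 1.2]{RS}}]\label{thm:RS}
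If $L$ has rank $N$ and $\delta(L)\ge1$, then $\sum_{\bx\in L}e^{-\pi\tau^2\|\bx\|^2}\le3/2$, where $\tau=10(\log N+2)$.
\end{theorem}

We only need them through the following consequence.

\begin{lemma}\label{lem:tensor}
There is an absolute constant $C_0$ with the following property. Let $L_1,L_2$ have ranks at most $N$, where $N\ge2$, and let $\delta(L_1),\delta(L_2)\ge\delta$. If $\lambda\delta^4\ge C_0\log^2N$, then
$$\sum_{0\ne X\in L_1\otimes L_2}e^{-\lambda\|X\|^2}\le e^{-\lambda\delta^4/2}.$$
\end{lemma}

\begin{proof}
By Theorem \ref{thm:CY} we have $\delta(L_1\otimes L_2)\ge\delta^2$, so every nonzero $X$ has $\|X\|^2\ge\delta^4$. Theorem \ref{thm:RS}, applied to $\delta^{-2}(L_1\otimes L_2)$, gives $\sum_{X\ne0}e^{-\lambda\|X\|^2/2}\le1/2$. Together these give the claim.
\end{proof}

The next lemma is a converse to \eqref{eq:row}. It turns smoothness into a Fourier bound without losing a constant factor in the exponent. For $G\subseteq[n]$ and $\bz\in\R^G$, write
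$$\psi_G(t,\bz)=\frac12\sum_{j\in G}\sin^2\pi(x_t(j)+z_j),\qquad\psi_G(t)=\psi_G(t,\boldsymbol 0).$$

\begin{lemma}\label{lem:row}
Fix $0<\varepsilon<1$ and put $\gamma=\varepsilon/10$. Let $q\le\exp(\frac12\log^2n)$, let $\ba$ be $\varepsilon$-smooth, and let $|G|\ge(1-\gamma)n$. Then, for all $\bz\in\R^G$,
$$\sum_{t\in\Z_q}e^{-(1-\gamma)\psi_G(t,\bz)}\le1+n^{-1-\gamma}.$$
\end{lemma}

Its proof needs two propositions, which we will use again later. In both we assume $q\le\exp(\frac12\log^2n)$ and put $s=\lceil\log_2q\rceil$, so that $2^s>q$ and $s\le\log^2n$.

A \emph{short representation} of $j$ in a set $A\subseteq[n]$ is a $\{0,\pm1\}$-vector $\bw$, supported on at most $s$ elements of $A$, with $\bw\cdot\ba=a_j$. We call $J\subseteq[n]$ \emph{resilient} if every $j\in J$ has a short representation in $J\setminus B$ whenever $|B|\le\sqrt n$. The first proposition is a dissociativity argument of a kind that is standard in inverse Littlewood--Offord theory \cite{TV}.

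\begin{proposition}\label{prop:resilient}
Every $I\subseteq[n]$ contains a resilient set $J$ with $|I\setminus J|\le s\sqrt n$. If $J$ is resilient, then
\begin{equation}\label{eq:deloc}
|x_t(j)|\le sn^{-1/4}\|(\bx_t)_J\|\qquad\text{for all }t\in\Z_q,\ j\in J.
\end{equation}
\end{proposition}

\begin{proof}
While the current set is not resilient, choose a pair $(j,B)$ witnessing this and delete $B$. Necessarily $j\in B$. Suppose that this continues for $s$ steps, with witnesses $j_1,\dots,j_s$. Since $2^s>q$, there is a nontrivial $\{0,\pm1\}$-relation among $a_{j_1},\dots,a_{j_s}$. The earliest witness in the relation then has a short representation by later ones, which is a contradiction.

For \eqref{eq:deloc}, let $B$ index the $\lfloor\sqrt n\rfloor$ largest coordinates of $(\bx_t)_J$ in absolute value. The other coordinates are at most $n^{-1/4}\|(\bx_t)_J\|$ in absolute value, and $x_t(j)$ is congruent modulo $1$ to a signed sum of at most $s$ of them.
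\end{proof}

\begin{proposition}\label{prop:dim}
For $J\subseteq[n]$, let $W_J$ be the real span of the vectors $\bx\in\Lambda_J$ with $\|\bx\|_\infty\le n^{-1/20}$. Then $\dim W_J\le40\log q/\log n<s$.
\end{proposition}

\begin{proof}
Take $p\le s$ linearly independent such vectors. Their combinations with integer coefficients in $[0,n^{1/40})$ are distinct points of $\Lambda_J\cap(-\frac12,\frac12)^J$. This set has at most $q$ elements, so $n^{p/40}\le q$. In particular $p=s$ is impossible, and the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:row}]
We first show that
\begin{equation}\label{eq:nine}
\sum_{t\ne0}e^{-\psi_I(t)}\le\frac9n\qquad\text{whenever }|I|\ge(1-9\gamma)n.
\end{equation}
Take $J\subseteq I$ from Proposition \ref{prop:resilient}, so that $|J|\ge(1-\varepsilon)n$, and restrict all vectors to $J$. Let $P_t=\prod_{j\in J}\cos\pi x_t(j)$ and $T=\{t\ne0:\|\bx_t\|^2\le\log^3n\}$. For nonzero $t\notin T$ we have $P_t\le e^{-\psi_J(t)}\le e^{-2\log^3n}\le1/(qn)$.

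For $t\in T$, \eqref{eq:deloc} gives $\|\bx_t\|_\infty\le n^{-1/5}$. Hence $\bx_t\in W_J$ and $\sum_jx_t(j)^4=o(1)$, and the latter implies $e^{-\psi_J(t)}\le2P_t$. We align the phases of these terms by the rounding argument of Beck and Fiala \cite{BF}. A vertex of the polytope $[-1,1]^J\cap W_J^\perp$ has at most $\dim W_J<s$ coordinates other than $\pm1$. Rounding them gives $\bze\in\{\pm1\}^J$ with $|\bze\cdot\bx_t|\le sn^{-1/5}$ for all $t\in T$. Since $(\bxi-\bze)/2$ is an integer vector,
$$1+\frac1n\ge q\Pr[\bxi\cdot\ba=\bze\cdot\ba]=\sum_{t\in\Z_q}\cos(\pi\bze\cdot\bx_t)P_t\ge1+\frac12\sum_{t\in T}P_t-\frac1n.$$
Thus $\sum_{t\in T}P_t\le4/n$. As $\psi_I\ge\psi_J$, this proves \eqref{eq:nine}.

Now average \eqref{eq:nine} over all $I\subseteq G$ of size $\lceil(1-9\gamma)n\rceil\le(1-7\gamma)|G|$. Jensen's inequality gives $\sum_{t\ne0}e^{-(1-7\gamma)\psi_G(t)}\le9/n$, and therefore
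$$\sum_{t\ne0}e^{-(1-\gamma)\psi_G(t)}\le(9/n)^{(1-\gamma)/(1-7\gamma)}\le n^{-1-\gamma}.$$
This is the case $\bz=\boldsymbol 0$. The function $y\mapsto\exp(-\frac{1-\gamma}2\sin^2\pi y)$ is a positive multiple of $\exp(\frac{1-\gamma}4\cos2\pi y)$, so its Fourier coefficients $c_w$ are nonnegative. The sum in the lemma equals
$$q\sum_{\bw\in\Z^G:\ \bw\cdot\ba_G=0}e^{2\pi i\bw\cdot\bz}\prod_{j\in G}c_{w_j},$$
which is largest at $\bz=\boldsymbol 0$.
\end{proof}

\section{Proof of Theorem \ref{thm:example}}

Put $m=2n/3$, and let $d$ be the integer with
$$(1.4m)^{(d-1)/2}<q\le(1.4m)^{d/2}.$$
Then $100\log n\le2\log q/\log n\le d\le3\sqrt n/\log n$. Let $U$ be an $n\times d$ matrix with independent entries uniform on $\{-1,0,1\}$, and denote its rows by $\bu_1,\dots,\bu_n$. Let $\bb\in\Z_q^d$ be uniform and independent of $U$, and set $\ba=U\bb$.

\medskip
{\bf Step 1. The vector $\ba$ is smooth with high probability.} For $\bth\in[-\frac12,\frac12]^d$, let
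$$F(\bth)=\max_{|I|\ge(1-10^{-4})n}\ \prod_{i\in I}|\cos\pi\bu_i\cdot\bth|.$$
We claim that, uniformly in $\bth$,
\begin{equation}\label{eq:F}
\E_UF(\bth)\le e^{-0.95\kappa m\|\bth\|^2}+e^{-\Omega(n)}.
\end{equation}
This is trivial for $\bth=\boldsymbol 0$, which leaves two cases.

{\bf Case 1.} $0<\|\bth\|\le1/20$. The variables $Z_i=(\bu_i\cdot\bth)^2/\|\bth\|^2$ satisfy $\E Z_i=2/3$ and $\E Z_i^2\le4/3$. So $Z_i'=Z_i\mathbf 1_{Z_i\le100}$ has mean at least $0.98\cdot\frac23$. By Hoeffding's inequality, $\sum_iZ_i'\ge0.97m$ with probability $1-e^{-\Omega(n)}$. Deleting $10^{-4}n$ terms lowers this sum by at most $0.015m$. Since $Z_i\le100$ implies $|\bu_i\cdot\bth|\le1/2$, we always have $|\cos\pi\bu_i\cdot\bth|\le\exp(-\kappa\|\bth\|^2Z_i')$. This gives \eqref{eq:F}.

{\bf Case 2.} $\|\bth\|>1/20$. For $|x|\le1/2$ we have $|1+2\cos2\pi x|/3\le e^{-4x^2}$. Hence $\E\cos(2\pi\bu_i\cdot\bth)\le e^{-1/100}$, and so $\E\sin^2(\pi\bu_i\cdot\bth)\ge0.004$. By Hoeffding's inequality, $\sum_i\sin^2(\pi\bu_i\cdot\bth)\ge0.003n$ with probability $1-e^{-\Omega(n)}$. On this event $F(\bth)\le e^{-0.001n}$, and again \eqref{eq:F} follows.

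By \eqref{eq:row}, $\ba$ is $10^{-4}$-smooth as soon as $\sum_{t\ne0}F(\fr{t\bb})\le1/n$. Each $t\bb$ is uniform. Comparing a sum with an integral in each coordinate, we get
\begin{align*}
\E\sum_{t\ne0}F(\fr{t\bb})&\le q\left(\frac1q+\sqrt{\frac{\pi}{0.95\kappa m}}\right)^d+qe^{-\Omega(n)}\\
&\le\left(\frac{1.4}{1.49}\right)^{d/2}+e^{-\Omega(n)}\le\frac1{n^2},
\end{align*}
where we used $0.95\pi/2>1.49$. So $\ba$ is smooth with probability at least $1-1/n$.

Two more properties hold with probability $1-o(1)$. Since $\E\|U^TU-m\,\mathrm{Id}\|^2\le d^2n=o(m^2)$, we have $\|U\|_{\mathrm{op}}^2\le1.01m$. Also, each column lies in the span modulo $q$ of the earlier ones with probability at most $3^{d-n}$, so $U$ has rank $d$ over $\Z_q$. Fix $U$ and $\bb$ with all three properties.

\medskip
{\bf Step 2. The matrix $T=U^TM_nU$ has a large atom.} Put $D=d(d+1)/2=o(n)$ and $\beta=50/m^2$. Let $\Gamma$ be a standard Gaussian vector in the $D$-dimensional space of real symmetric $d\times d$ matrices with the Frobenius norm, and let $H=\sqrt\beta\,U\Gamma U^T$. Then
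$$\E e^{-\beta\|T\|^2/2}=\E e^{i\sqrt\beta\operatorname{tr}(\Gamma T)}=\E_\Gamma\prod_{i<j}\cos(2H_{ij})\prod_i\cos H_{ii}.$$
Each $H_{ij}$ is a centered Gaussian of variance at most $\beta d^2=O(1/(n\log^2n))$. So with probability at least $1-e^{-n}$, all $|H_{ij}|\le1/20$. We have $\cos y\ge e^{-1.01y^2/2}$ for $|y|\le1/10$, and $\|H\|\le1.01\sqrt{50}\,\|\Gamma\|$. Thus on this event the product is at least $e^{-1.01\|H\|^2}\ge e^{-52\|\Gamma\|^2}$. It follows that
\begin{equation}\label{eq:laplace}
\E e^{-\beta\|T\|^2/2}\ge105^{-D/2}-2e^{-n}\ge\tfrac12\,105^{-D/2}.
\end{equation}

The matrix $T$ is integral and symmetric, and the parities of its entries do not depend on $M_n$. Summing entry by entry over its possible values $T'$ gives
$$\sum_{T'}e^{-\beta\|T'\|^2/2}\le2^{d/2}\Big(1+\tfrac12\sqrt{\pi/\beta}\Big)^D.$$
Since $\frac12\sqrt{105\pi/50}<1.29$, comparison with \eqref{eq:laplace} yields a value $T_0$ with
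$$\Pr[T=T_0]\ge2^{-d}(1.3m)^{-D}.$$

If $T=T_0$, then $M_n\ba$ is one of the $q^{n-d}$ solutions $\bv$ of $U^T\bv=T_0\bb$. Hence one of these solutions satisfies
$$q^n\Pr[M_n\ba=\bv]\ge q^d2^{-d}(1.3m)^{-D}\ge\left(\frac{14}{13}\right)^{d(d-1)/2}(2n)^{-d}\ge e^{d^2/40}.$$
The last step uses $\frac12\log\frac{14}{13}>0.037$ and $\log n\le d/100$. As $d\ge2\log q/\log n$, the theorem follows.\qed

\section{Proof of Theorem \ref{thm:below}}

Let $\gamma$ and $s$ be as in Section 2, and let $J\subseteq[n]$ be resilient with $|J|\ge n-s\sqrt n$. By \eqref{eq:row} and Lemma \ref{lem:row},
\begin{equation}\label{eq:J}
|q\Pr[\bxi\cdot\ba_J=v]-1|\le n^{-1-\gamma}\qquad\text{for all }v\in\Z_q.
\end{equation}
Expose the entries of $M_n$ in $J^c\times J^c$, and then those in $J^c\times J$. By \eqref{eq:J}, the equations of $M_n\ba=\bv$ indexed by $J^c$ hold with probability $(1+o(1))q^{-|J^c|}$. The remaining equations prescribe the product of the $J\times J$ submatrix with $\ba_J$. So from now on we index all vectors and matrices by $J$. By \eqref{eq:matrix}, it remains to prove that
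\begin{equation}\label{eq:target}
\sum_{\bl\in\Z_q^J}e^{-\kappa E(\bl)}\le1+o(1).
\end{equation}
We first discard the terms with large $E(\bl)$. We then split each remaining $\bl$ into a sparse part, which behaves as it would for independent rows, and a part that lives in a small tensor product.

\medskip
{\bf Step 1. The terms with $E(\bl)>\log^{15}n$ contribute $o(1)$.} It is enough to show that
\begin{equation}\label{eq:crude}
\sum_{\bl}e^{-(1-\gamma/2)\kappa E(\bl)}\le\exp(\log^{14}n).
\end{equation}
Call $i$ \emph{heavy} if row $i$ of $R=R(\bl)$ has squared norm greater than $\log^3n$, and \emph{light} otherwise. If there are $h$ heavy indices, then $E(\bl)\ge\frac h4\log^3n$. Thus the terms with $h\ge\gamma n/2$ contribute at most $q^n\exp(-\frac\gamma8n\log^3n)\le1$. Assume that $h<\gamma n/2$.

Let $S$ be a maximal set of light indices such that the subset sums of $\ba_S$ are distinct. Then $|S|<s$, and every light $j$ has $a_j=\bw_j\cdot\ba_S$ for some $\bw_j\in\{0,\pm1\}^S$. We choose $\bw_j$ as a function of $S$ and $j$. Let $G$ be the set of light $i\notin S$ with $|R_{iu}|\le\log^{-3}n$ for all $u\in S$. At most $s+s\log^9n\le2\log^{11}n$ light indices lie outside $G$, so $|G|\ge(1-\gamma)n$.

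Let $A$ be the $G\times S$ matrix with rows $\bw_j$, and let $Y=R_{G\times S}A^T$. Then
\begin{equation}\label{eq:Y}
Y_{ij}\equiv x_{\ell_i}(j)+\fr{a_i\,\bw_j\cdot\bl_S}\pmod 1,\qquad|Y_{ij}|\le\frac1{\log n},
\end{equation}
and $\sum_iY_{ii}^2\le s\|R_{G\times S}\|^2\le\log^7n$. Let $N$ be the $G\times G$ matrix with zero diagonal and $N_{ij}=\fr{a_i\,\bw_j\cdot\bl_S+a_j\,\bw_i\cdot\bl_S}$ for $i\ne j$. Put $R'=Y+Y^T-N$. For $i\ne j$ we have $R'_{ij}\equiv R_{ij}\pmod1$ and $|R'_{ij}|\le\frac12+o(1)$, so $|R'_{ij}|\le(1+o(1))|R_{ij}|$. Therefore
$$\tfrac12\|R'\|^2\le(1+o(1))E(\bl)+2\log^7n.$$

Let $P$ be the orthogonal projection onto the column space of $A$, and let $Q=\mathrm{Id}-P$. Then $YP=Y$ and $QY^T=0$. Since $R'$ is symmetric,
$$\tfrac12\|R'\|^2\ge\|QR'P\|^2=\|Y-PYP-QNP\|^2.$$
The matrix $PYP$ has norm at most $n$, and lies in a space of dimension at most $s^2$ determined by $G$ and $S$. So it is within distance $1$ of a member $Z$ of a fixed net of size at most $(3n)^{s^2}$, and
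$$\|Y-Z-QNP\|^2\le(1+o(1))E(\bl)+\log^8n.$$
By \eqref{eq:Y}, row $i$ of this matrix is congruent modulo $1$ to $(\bx_{\ell_i})_G+\bz_i$, where $\bz_i$ depends only on $i$, $G$, $S$, $\bl_S$ and $Z$. Using $\frac12\sin^2\pi x\le\kappa x^2$ and $\kappa E(\bl)\ge h\log^3n$, we obtain
$$\Big(1-\frac\gamma2\Big)\kappa E(\bl)\ge(1-\gamma)\sum_{i\in G}\psi_G(\ell_i,\bz_i)+\frac\gamma4h\log^3n-\kappa\log^8n.$$

We can now sum over $\bl$. With all other data fixed, Lemma \ref{lem:row} shows that the sum over $\bl_G$ gives a factor of at most $(1+n^{-1-\gamma})^n\le2$. The heavy indices and the values of $\bl$ on them give a factor of at most $(1+q\exp(-\frac\gamma4\log^3n))^n\le2$. There are $\exp(O(\log^{13}n))$ choices for $S$, the other light indices outside $G$, the values of $\bl$ on these, and $Z$. This proves \eqref{eq:crude}.

\medskip
{\bf Step 2. Removing a sparse part.} Call $\bl$ \emph{flat} if every row of $R(\bl)$ has norm at most $n^{-1/11}$.

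Let $E(\bl)\le\log^{15}n$ and $R=R(\bl)$. Let $B\subseteq B'$ index the $\lfloor n^{1/5}\rfloor$ and the $\lfloor\sqrt n\rfloor$ rows of largest norm, and now put $G=J\setminus B$. Rows outside $B$ have norm at most $n^{-1/10}\|R\|$, and rows outside $B'$ have norm at most $n^{-1/4}\|R\|$. For $j\in B$, let $\bw_j$ be a short representation of $j$ in $J\setminus B'$. For $j\in G$, let $\bw_j$ be the $j$th unit vector. Define
$$\ell_j^*=\bw_j\cdot\bl,\qquad t_j=\ell_j-\ell_j^*,\qquad R^*=R(\bl^*).$$
Since $\bw_j\cdot\ba=a_j$, we have $R^*_{ij}\equiv\bw_i^TR\bw_j\pmod1$, and so $|R^*_{ij}|\le|\bw_i^TR\bw_j|$. Also, $R^*$ agrees with $R$ on $G\times G$, and $t_j=0$ for $j\in G$.

For $j\in B$ we have $\|R\bw_j\|\le sn^{-1/4}\|R\|$. Hence every entry in column $j$ of $R^*$ is at most $s^2n^{-1/4}\|R\|$ in absolute value. Treating the rows in $G$ and in $B$ separately, this column has norm at most $2s^2n^{-3/20}\|R\|$. This has two consequences. First, every row of $R^*$ has norm at most $2n^{-1/10}\|R\|$, so $\bl^*$ is flat. Second, the squares of the entries of $R^*$ outside $G\times G$ sum to at most $8s^4n^{-1/10}\|R\|^2=o(E(\bl))$.

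For $i\in G$ and $j\in B$ we have $x_{t_j}(i)\equiv R_{ij}-R^*_{ij}\pmod1$. Therefore
$$\sum_{j\in B}\|(\bx_{t_j})_G\|^2\le\|R_{G\times B}\|^2+o(E(\bl)).$$
By \eqref{eq:deloc}, $\|\bx_t\|^2\le(1+o(1))\|(\bx_t)_G\|^2$ for every $t$. Adding the contribution of $G\times G$, we conclude that
$$E(\bl^*)+\sum_{j\in J}\|\bx_{t_j}\|^2\le(1+o(1))E(\bl).$$
The vector $\bl$ is determined by $\bl^*$ and the $t_j$. Moreover, $\kappa\|\bx_t\|^2\ge\psi_J(t)$ and $(1-\gamma)\kappa E(\bl^*)\ge\|R^*\|^2$. So Lemma \ref{lem:row} gives
\begin{equation}\label{eq:flat}
\sum_{E(\bl)\le\log^{15}n}e^{-\kappa E(\bl)}\le(1+n^{-1-\gamma})^n\sum_{\bl\text{ flat}}e^{-\|R(\bl)\|^2}.
\end{equation}

\medskip
{\bf Step 3. Flat vectors.} Write $\Lambda=\Lambda_J$, $W=W_J$ and $L=\Lambda\cap W$. We claim that $R=R(\bl)$ lies in $L\otimes L$ whenever $\bl$ is flat.

Call $\bxi\in\{\pm1\}^J$ \emph{typical} if $\|R\bxi\|_\infty\le n^{-1/20}/3$. By Hoeffding's inequality, a uniform $\bxi$ fails to be typical with probability at most $2n\exp(-n^{2/11-1/10}/18)<1/(2q)$. So by \eqref{eq:J}, every $v\in\Z_q$ equals $\bxi\cdot\ba$ for some typical $\bxi$.

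If $\bw\in\Z^J$ and $\bw\cdot\ba=0$, then $R\bw\equiv\bx_{\bw\cdot\bl}\pmod1$, so $R\bw\in\Lambda$. If in addition $\bw$ is a signed sum of at most three typical vectors, then $R\bw\in W$. Hence the rule $\bxi\cdot\ba\mapsto R\bxi+W$, for typical $\bxi$, is a well-defined homomorphism from $\Z_q$ to $\R^J/W$. The latter group is torsion-free, so $R\bxi\in W$ for all typical $\bxi$. These vectors make up more than half of the cube, so they span $\R^J$. Thus the columns of $R$, and by symmetry its rows, lie in $W$. Finally, $R\in\Lambda\otimes\Lambda$ by definition, and a basis of $L$ extends to a basis of $\Lambda$. The claim follows.

Since $q$ is odd and $\ba\ne\boldsymbol 0$, the map $\bl\mapsto R(\bl)$ is injective. If $L=\{\boldsymbol 0\}$, the last sum in \eqref{eq:flat} therefore equals $1$. Otherwise, let $\bx\in L$ be nonzero. We show that $\|\bx\|^2\ge\frac15\log n$.

{\bf Case 1.} $\bx\notin\Z^J$. Then $\bx\equiv\bx_t$ for some $t\ne0$, and Lemma \ref{lem:row} gives $\kappa\|\bx\|^2\ge\psi_J(t)\ge\log n$.

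{\bf Case 2.} $\bx\in\Z^J$. Let $\bw$ be a short representation of $j$ in $J$. For each of the vectors $\boldsymbol y$ that define $W$, the number $y_j-\bw\cdot\boldsymbol y$ is an integer of absolute value at most $(s+1)n^{-1/20}<1$. So $y_j=\bw\cdot\boldsymbol y$ on all of $W$. By resilience, the support of $\bx$ then has more than $\sqrt n$ elements, and $\|\bx\|^2>\sqrt n$.

By Minkowski's first theorem, a lattice $L'$ of rank $p$ has a nonzero vector of norm at most $\sqrt p\det(L')^{1/p}$. With Proposition \ref{prop:dim}, this yields
$$\delta(L)^2\ge\frac{\log n}{5\dim W}\ge\frac{\log^2n}{200\log q}\ge\frac{\log\log n}{200c}.$$
The rank of $L$ is at most $\log n$. So if $c$ is a small enough absolute constant, Lemma \ref{lem:tensor} applies with $\lambda=1$, and the last sum in \eqref{eq:flat} is $1+o(1)$. Together with Step 1, this proves \eqref{eq:target}.\qed

\section{Proof of Theorem \ref{thm:blocks}}

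We first show that
\begin{equation}\label{eq:slope}
\rho(\ba_I)\le2/q\quad\text{implies}\quad\delta(\Lambda_I)\ge e^{-17}.
\end{equation}
Let $L\subseteq\Lambda_I$ have rank $p\ge1$ and real span $V$, and put
$$K=\{\bx\in V:\|\bx\|_\infty\le1/4,\ \|\bx\|^2\le p\}.$$
Let $\boldsymbol g$ be a standard Gaussian vector in $V$. Its coordinates have variances $\sigma_i^2\le1$ that sum to $p$. \v Sid\'ak's inequality \cite{Sidak}, followed by Chebyshev's, gives
$$\Pr[\|\boldsymbol g\|_\infty\le2]\ge\prod_i\Pr[|g_i|\le2]\ge\prod_i(1-\sigma_i^2/4)\ge e^{-p/2}.$$
Also $\Pr[\|\boldsymbol g\|^2>64p]\le e^{-16p}\E e^{\|\boldsymbol g\|^2/4}\le e^{-15p}$. Hence $\Pr[\boldsymbol g\in8K]\ge e^{-p}$, and so $\operatorname{vol}K\ge(8e)^{-p}$.

Some translate of $K/2$ contains at least $(16e)^{-p}/\det L$ points of $L$. Taking differences, so does $K$. These points have the form $(\bx_t)_I$ for distinct $t$, and $\cos^2\pi x\ge e^{-12x^2}$ for $|x|\le1/4$. By Parseval's identity,
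$$2\ge q\sum_{v\in\Z_q}\Pr[\bxi\cdot\ba_I=v]^2=\sum_{t\in\Z_q}\prod_{i\in I}\cos^2\pi x_t(i)\ge\frac{e^{-12p}(16e)^{-p}}{\det L}.$$
Thus $\det L\ge e^{-17p}$, which is \eqref{eq:slope}.

Enlarging $I$ cannot increase $\rho(\ba_I)$. So after lowering $k$ by at most $2$, we may assume that $3\mid k$ and that the given sets $I_1,\dots,I_k$ partition $[n]$. The $I_u\times I_v$ block $R^{uv}$ of $R(\bl)$ belongs to $\Lambda_{I_u}\otimes\Lambda_{I_v}$.

Let $\mathcal T$ be a graph on $[k]$ consisting of $k/3$ disjoint triangles. Then the blocks $R^{uv}$ with $uv\in\mathcal T$ determine $\bl$, by a block version of the triangle argument in \cite[Proposition 2.4]{Ferber}. Indeed, by linearity modulo $q$ we may suppose that they all vanish. Each $\ba_{I_u}$ is nonzero, so $R^{uv}=0$ forces $\bl_{I_u}=t\ba_{I_u}$ and $\bl_{I_v}=-t\ba_{I_v}$ for some $t\in\Z_q$. Going around the triangle gives $t=-t$, and hence $\bl=\boldsymbol 0$.

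Now choose $\mathcal T$ uniformly at random, and put $\lambda=\kappa(k-1)/2$. Each pair is an edge with probability $2/(k-1)$, so
$$\kappa E(\bl)\ge\kappa\sum_{u<v}\|R^{uv}\|^2=\E_{\mathcal T}\,\lambda\sum_{uv\in\mathcal T}\|R^{uv}\|^2.$$
If $C$ is large enough, then Jensen's inequality, \eqref{eq:slope} and Lemma \ref{lem:tensor} give
$$\sum_{\bl}e^{-\kappa E(\bl)}\le\E_{\mathcal T}\prod_{uv\in\mathcal T}\ \sum_{X\in\Lambda_{I_u}\otimes\Lambda_{I_v}}e^{-\lambda\|X\|^2}\le\big(1+e^{-\Omega(k)}\big)^k\le1+e^{-ck}.$$
The term $\bl=\boldsymbol 0$ equals $1$, so the theorem follows from \eqref{eq:matrix}.\qed

\end{document}
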